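# Learning Parametric-Output HMMs with Any Number of Aliased Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two states of a hidden Markov model (HMM) are *aliased* if they have the same output distribution. Weiss and Nadler characterized minimality and identifiability for HMMs with one aliased pair, and gave a consistent estimator for those having both properties. We solve these problems for any number of aliased pairs. Identifiability is equivalent to a reachability condition in a weighted graph and is decidable in cubic time. A polynomial-time algorithm estimates the transition matrix from $T$ outputs with error $O_P(T^{-1/2})$. If the HMM is not minimal or not identifiable, it recovers a canonical minimal equivalent at the same rate. Optimal confidence sets for an identifiable HMM shrink at rate $T^{-1/2}$ or $T^{-1/4}$, and the graph determines which. Once three states may share an output, deciding identifiability is coNP-hard, and the exponent for confidence sets can be arbitrarily close to zero.

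## 1 Introduction

Aliasing arises when a sensor cannot separate different states of a system. An ion channel may have several conformations at each conductance level, and a robot may meet many places that look alike. Such models typically have more than one group of aliased states. Three questions arise:

- *Minimality.* Could fewer states produce the same output process?
- *Identifiability.* Does the output process determine the parameters, up to renaming the states?
- *Learning.* How accurately, and at what computational cost, can the parameters be estimated?

The algebraic theory goes back to Gilbert (1959), Dharmadhikari (1963) and Heller (1965). Equivalent models of full rank are related by a block-diagonal similarity (Kienker, 1989; Ito et al., 1992). This leaves the difficult part of identifiability, which is to decide whether a nontrivial similarity keeps the transition matrix nonnegative. Zubia and Jansen (2026) recently placed HMM identifiability in PSPACE and proved hardness when the competing models range over a parameterized family. Efficient methods for recovering parameters rely on linearly independent, generic or random output distributions (Hsu et al., 2012; Huang et al., 2016; Sharan et al., 2017), and so do not cover aliasing.

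The closest work is that of Weiss and Nadler (2015). For exactly one aliased pair they describe the admissible similarities as a planar region. Assuming minimality and identifiability, they construct an estimator with $\hat A=A+o_P(1)$. More complicated aliasing is left open there, and we know of no later solution.

**Main results.** We consider HMMs in which each output distribution is shared by at most two states. Every state may be aliased.

1. We give necessary and sufficient conditions for minimality and identifiability, checkable in $O(n^3)$ operations for $n$ states (Theorems 1 and 2).
2. Our main result, Theorem 3, strengthens the learning theorem of Weiss and Nadler in three ways. It allows any number of pairs, it needs neither minimality nor identifiability, and it replaces $o_P(1)$ by $O_P(T^{-1/2})$. The last two improvements are new even for one pair.
3. We determine the optimal rate of confidence sets at every minimal identifiable HMM in the class (Theorem 4).
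4. We show that Theorem 4 fails for aliased triples, and that Theorem 2 has no efficient analogue for them unless P = NP (Theorem 5).

Several tools are borrowed. Lemma 1 is classical, and the rank criterion in Theorem 1 is a short application of the classical cone method (see also Fox and Rubin, 1968). The use of cycles to solve inequalities in two variables follows Shostak (1981). The distinction between first-order and higher-order uniqueness parallels the rigidity approach to nonnegative factorization of Krone and Kubjas (2021). Other debts are noted where they occur.

## 2 Definitions & Problem Setup

**Notation.** Inequalities between vectors or matrices are entrywise, and $\|\cdot\|$ is the largest absolute entry. The standard basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. Positive constants $c,C$ may depend on the HMM and change from line to line.

**Hidden Markov models.** An HMM $H$ has a hidden chain $X_t\in[n]$ with transition matrix $A_{ji}=\Pr(X_{t+1}=j\mid X_t=i)$. Its distinct output densities are $f_1,\dots,f_m$, taken from a parametric family. State $i$ has a *label* $\lambda(i)\in[m]$. Given the hidden chain, the outputs $Y_t$ are independent with densities $f_{\lambda(X_t)}$. Let $n_a$ be the number of states with label $a$, and let $P(a_0\dots a_t)$ be the probability that $\lambda(X_0),\dots,\lambda(X_t)$ spell the given word.

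**Pairwise aliased HMMs.** We call $H$ *pairwise aliased* if $n_a\le2$ for all $a$. A label with $n_a=2$ is a *pair*. The *twin* of an aliased state $i$ is denoted $i'$.

**Assumptions.** Throughout we assume the following.

- **(A1)** Any set of at most $2n$ distinct members of the parametric family is linearly independent.
- **(A2)** $A$ is ergodic, that is, irreducible and aperiodic, and $X_0$ has the stationary distribution $\pi$.

Two stationary HMMs are *equivalent* if their output processes have the same law. We call $H$ *minimal* if no equivalent HMM has fewer states. A minimal $H$ is *identifiable* if every equivalent $n$-state HMM is a renaming of $H$. No restriction is placed on the aliasing of the competing HMM.

Weiss and Nadler state (A1) with $n$ in place of $2n$. We use $2n$ only to compare two HMMs with at most $n$ states. Tensor products of independent functions are independent, so two such HMMs are equivalent iff their word probabilities agree.

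## 3 Decomposing the transition matrix $A$

**Blocks.** Let $A^{ba}$ be the $n_b\times n_a$ block of transitions from label $a$ to label $b$, and let $\pi^a$ be the corresponding part of $\pi$. The *forward* and *backward* vectors of a word are
$$
\alpha(a_0\dots a_t)=A^{a_ta_{t-1}}\cdots A^{a_1a_0}\pi^{a_0},\qquad
\beta(a_0\dots a_t)^\top=\mathbf 1^\top A^{a_ta_{t-1}}\cdots A^{a_1a_0}.
$$
Thus $P(uav)=\beta(av)^\top\alpha(ua)$ for all words $u,v$, possibly empty. The *rank* $k_a$ of label $a$ is the rank of the matrix $[P(uav)]_{v,u}$. We say that $H$ has *full rank* if $k_a=n_a$ for all $a$. Equivalently, at every label both the forward vectors and the backward vectors span $\mathbb R^{n_a}$.

**Lemma 1.** *Every HMM equivalent to $H$ has at least $k_a$ states with label $a$. Suppose that $H$ has full rank. Then $H$ is minimal, and up to renaming, the equivalent $n$-state HMMs are exactly those with transition matrix*
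$$
S^{-1}AS\ge0,\qquad S=\operatorname{diag}(S^1,\dots,S^m),\qquad \mathbf 1^\top S=\mathbf 1^\top .
$$
*Such a matrix is ergodic, determines $S$, and has stationary distribution $S^{-1}\pi$. Its forward vectors are $(S^a)^{-1}\alpha(ua)$.*

All proofs are in the Appendix. If $K_a$ is the cone generated by the columns of $S^a$, then $S^{-1}AS\ge0$ says that $A^{ba}K_a\subseteq K_b$ for all $a,b$.

**The twin graph.** Let $H$ be pairwise aliased. Its *twin graph* has the aliased states as vertices. There is an *arc* $i\to j$ whenever
$$
\begin{pmatrix}A_{ji}&A_{ji'}\\ A_{j'i}&A_{j'i'}\end{pmatrix}=\begin{pmatrix}p&r\\0&q\end{pmatrix}\quad\text{with }p,q>0. \tag{1}
$$
Here $j=i$ and $j=i'$ are allowed. The arc has *gain* $w=q/p$, and it is *curved* if $r>0$. The gain of a path is the product of the gains of its arcs. A simple directed cycle is

- *contracting* if its gain is less than 1;
- *expanding* if its gain exceeds 1;
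- *parabolic* if its gain equals 1 and it has a curved arc.

An aliased state $j$ is an *in-anchor* if some nonzero block $A^{\lambda(j)a}$ has row $j'$ equal to zero. An aliased state $i$ is an *out-anchor* if some nonzero block $A^{b\lambda(i)}$ has column $i$ equal to zero.

A *strict source* is an in-anchor or a vertex of a contracting cycle. A *strict sink* is an out-anchor or a vertex of an expanding cycle. A *source* is a strict source or a vertex of a parabolic cycle, and *sinks* are defined likewise. Reachability refers to directed paths in the twin graph, including paths of length zero.

## 4 Minimality and Identifiability

### 4.1 Minimality

**Theorem 1.** *If $n_a\le3$ for all $a$, then $H$ is equivalent to a full-rank HMM satisfying (A2). Hence $H$ is minimal iff it has full rank. If $H$ is pairwise aliased, a pair $a$ has rank 2 iff both of the following hold.*

1. *A chain of invertible $2\times2$ blocks, possibly empty, leads to $a$ from a pair $b$ such that $A^{bc}\pi^c$ is not a multiple of $\pi^b$ for some label $c$.*
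2. *Such a chain leads from $a$ to a pair $b$ such that the two columns of $A^{cb}$ have different sums for some label $c$.*

For one pair these are the conditions $\delta^{\rm in}\ne0$ and $\delta^{\rm out}\ne0$ of Weiss and Nadler.

### 4.2 Identifiability

Let $H$ be minimal and pairwise aliased.

**The feasible region.** Take $S$ as in Lemma 1 and a pair $a=\{i,i'\}$. Since $S^{-1}\pi>0$, the two columns of $S^a$ lie on opposite sides of $\pi^a/\mathbf 1^\top\pi^a$ on the line $\mathbf 1^\top v=1$. After possibly swapping the new twins, we therefore have $S=S(x)$, whose column $i$ is
$$
\frac{e_i+x_ie_{i'}}{1+x_i},\qquad -1<x_i<\pi_{i'}/\pi_i .
$$
Let $\Gamma$ be the set of $x$ in this box with $S(x)^{-1}AS(x)\ge0$. The transition matrix determines $S$, and $S(x)$ is a permutation only for $x=0$. So $H$ is identifiable iff $\Gamma=\{0\}$.

**Lemma 2.** *Every $x\in\Gamma$ satisfies*
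$$
x_j\le0\ \text{ at each in-anchor } j,\qquad x_i\ge0\ \text{ at each out-anchor } i, \tag{2}
$$
*and, for each arc $i\to j$,*
$$
p+rx_i>0,\qquad x_j\le\frac{qx_i}{p+rx_i}=wx_i-\frac{wr\,x_i^2}{p+rx_i}. \tag{3}
$$
*Conversely, every sufficiently small $x$ satisfying (2) and (3) lies in $\Gamma$.*

Thus upper bounds on $x$ travel forward along arcs, and lower bounds travel backward.

**Theorem 2.** *For a minimal pairwise aliased HMM, the following are equivalent.*

1. *$H$ is identifiable.*
2. *The point $0$ is isolated in $\Gamma$.*
3. *Every aliased state is reachable from a source and can reach a sink.*

*Minimality and condition 3 can be checked in $O(n^3)$ arithmetic operations.*

**The canonical HMM.** Call a minimal pairwise aliased HMM *canonical* if, at each pair, the closed convex cone generated by the forward vectors is the whole nonnegative quadrant. This means that each hidden state has posterior probability arbitrarily close to 1 after suitable label histories.

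**Lemma 3.** *Every pairwise aliased $H$ is equivalent to a canonical HMM $H^\flat$, unique up to swapping twins. In $H^\flat$, every aliased state is reachable from a source.*

Write $A^\flat$ for its transition matrix. If $H$ is minimal and identifiable, then $A^\flat=A$.

## 5 Learning a pairwise aliased HMM

We observe $Y_0,\dots,Y_{T-1}$. As in the analysis of Weiss and Nadler, the distinct densities $f_1,\dots,f_m$ are known. We do not know which of them are aliased.

**Theorem 3.** *There is a randomized algorithm with the following property. For every pairwise aliased HMM satisfying (A1–A2), and almost every value of the random seed, it finds the ranks $k_1,\dots,k_m$ with probability tending to one. It returns a stochastic matrix that, up to swapping twins, satisfies*
$$
\hat A=A^\flat+O_P(T^{-1/2}).
$$
*In particular, $\hat A=A+O_P(T^{-1/2})$ if $H$ is minimal and identifiable. Apart from evaluating $m$ test functions at each output, the algorithm uses $O(m^2T+m^3)$ arithmetic operations, including square roots and rounding.*

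Since $H$ and $H^\flat$ generate the same data, we assume in Sections 5.1–5.4 that $H=H^\flat$.

**High level description.** The algorithm has four steps.

1. Estimate moments against random functions of the past and future.
2. Detect the pairs, and estimate a matrix $M$ similar to $A$.
3. Find a coarse estimate of the similarity by a search on a grid.
4. Use the coarse estimate to select an exact formula for the similarity, and evaluate that formula on the moments.

If an operation is undefined, the algorithm returns an arbitrary stochastic matrix. The proofs show that this has vanishing probability.

### 5.1 Moments

Fix bounded test functions $g_a$ with $\int g_af_b=\delta_{ab}$. For example, take $g=K^{-1}u$, where $u_a=f_a/\sum_bf_b$ and $K_{ab}=\int u_af_b$. This $K$ is positive definite by (A1).

The seed consists of independent uniform variables $\xi_{s,a}\in[0,1]$, for $s=\pm1,\dots,\pm m$ and $a\in[m]$. As in polynomial identity testing, they replace a search over exponentially many words. Put
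$$
U_t=\prod_{s=1}^m\sum_a\xi_{-s,a}\,g_a(Y_{t-s}),\qquad V_t=\prod_{s=1}^m\sum_a\xi_{s,a}\,g_a(Y_{t+s}),
$$
and, with $\xi$ fixed,
$$
\Sigma^a=\mathbb E\big[g_a(Y_0)\,(1,V_0)^\top(1,U_0)\big],\qquad
\Sigma^{ba}=\mathbb E\big[g_b(Y_1)g_a(Y_0)\,(1,V_1)^\top(1,U_0)\big].
$$
Let $\hat\Sigma^a,\hat\Sigma^{ba}$ be the corresponding averages along the sample.

### 5.2 Detection of aliasing

Declare $a$ to be a pair iff $|\det\hat\Sigma^a|>T^{-1/3}$. For every other label, discard the coordinate involving $U$ or $V$, so that $\Sigma^a$ is $k_a\times k_a$ and $\Sigma^{ba}$ is $k_b\times k_a$. Following the spectral method of Hsu et al. (2012), set $M^{ba}=\Sigma^{ba}(\Sigma^a)^{-1}$. Let $z^a$ be the first column of $\Sigma^a$. Define $\hat M$ and $\hat z$ in the same way from $\hat\Sigma$.

Put $\tau_i=\mathbb E[V_0\mid X_0=i]\in[0,1]$. Let $O$ be block diagonal, with $O^a=1$ at a non-aliased label, and with columns $(1,\tau_i)^\top$ and $(1,\tau_{i'})^\top$ at a pair.

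**Lemma 4.** *For almost every $\xi$, the detection is correct with probability tending to one, $O$ is invertible, and*
$$
M=OAO^{-1},\qquad z=O\pi,\qquad \|\hat M-M\|+\|\hat z-z\|=O_P(T^{-1/2}).
$$

It remains to estimate the numbers $\tau_i$.

**Remark.** The densities enter only through $g$. Suppose that bounded functions $u_a$ are given for which $K=(\int u_af_b)$ is invertible, and that $K$ is estimated with error $O_P(T^{-1/2})$. Then $\hat K^{-1}u$ is uniformly within $O_P(T^{-1/2})$ of $g$, so Lemma 4 and Theorem 3 still hold.

### 5.3 Locating the aliased states

Let $N=\lceil\sqrt T\rceil$, $\mathbb G=\{0,1/N,\dots,1\}$ and $\epsilon=T^{-1/3}$. For each pair $a$, let $\bar\tau_a\in\mathbb G$ be nearest to $\hat z^a_2/\hat z^a_1$. A *node* is $(a,v)$, where $v=1$ if $a$ is non-aliased, and $v=(1,\tau)^\top$ with $\tau\in\mathbb G$ if $a$ is a pair.

Initially mark the non-aliased nodes and the nodes $(a,(1,\bar\tau_a)^\top)$. Process each marked node $(a,v)$ once, as follows. For every pair $b$, compute $(\mu,\zeta)^\top=\hat M^{ba}v$ and mark $(b,(1,\tau)^\top)$, where $\tau$ is the point nearest to $\bar\tau_b$ in
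$$
\{\tau\in\mathbb G:\ |\zeta-\mu\tau|\le\epsilon\}. \tag{4}
$$
When no unprocessed marked node remains, estimate the two values $\tau_i,\tau_{i'}$ of each pair by its smallest and largest marked points. Let $\check O$ be the resulting estimate of $O$.

**Lemma 5.** *Up to swapping twins, $\check A:=\check O^{-1}\hat M\check O=A+O_P(T^{-1/6})$.*

### 5.4 Learning the transition matrix

By Lemma 3, each aliased state $j$ has a *certificate*: a path to $j$ from a source $i$, together with the block or cycle that makes $i$ a source. Given a certificate, define a vector $v$ as follows.

- If $i$ is an in-anchor through the block $A^{\lambda(i)a}$, let $v=M^{\lambda(i)a}z^a$.
- If $i$ lies on a cycle, let $\Phi$ be the product of the blocks of $M$ around the cycle, starting at $i$. Let $v=(\Phi-\kappa I)z^{\lambda(i)}$, where
$$
\kappa=\begin{cases}\tfrac12\Big(\operatorname{tr}\Phi-\sqrt{(\operatorname{tr}\Phi)^2-4\det\Phi}\Big)&\text{for a contracting cycle},\\[3pt] \tfrac12\operatorname{tr}\Phi&\text{for a parabolic cycle}.\end{cases}
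$$

Now multiply $v$ successively by the blocks of $M$ along the path, and call the result $(\mu_j,\zeta_j)^\top$.

**Lemma 6.** *We have $\mu_j>0$ and $\tau_j=\zeta_j/\mu_j$. For a fixed certificate, this formula is a smooth function of $(M,z)$ near the true values.*

To find certificates, run the graph algorithm from the proof of Theorem 2 on $\check A$, treating real numbers that differ by at most $T^{-1/7}$ as equal. Evaluate the formulas at $(\hat M,\hat z)$ to obtain $\hat O$. Finally, let $\hat A$ be $\hat O^{-1}\hat M\hat O$ with each column projected onto the probability simplex.

### 5.5 Confidence sets

The constants in Theorem 3 depend on $H$. As with finite mixtures (Heinrich and Kahn, 2018), a pointwise rate may be faster than the accuracy that the data can certify. We now determine the latter.

Fix the labels and output densities. Let $\mathcal K$ be a compact set of ergodic stochastic matrices containing all stochastic matrices near $A$. It may include non-identifiable ones. For $\gamma\in(0,1)$, data-dependent sets $\mathcal C_T\subseteq\mathcal K$ are *honest* if
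$$
\liminf_{T\to\infty}\ \inf_{A'\in\mathcal K}\ \Pr\nolimits_{A'}(A'\in\mathcal C_T)\ge1-\gamma .
$$
Let $d(A',A)$ be the minimum of $\|\Pi A'\Pi^\top-A\|$ over label-preserving permutations $\Pi$. Put $\operatorname{rad}\mathcal C_T=\sup_{A'\in\mathcal C_T}d(A',A)$, with value 0 for the empty set. Call $H$ *firm* if every aliased state is reachable from a strict source and can reach a strict sink.

**Theorem 4.** *Let $H$ be minimal, identifiable and pairwise aliased, with $n\ge2$. Put $\Delta_T=T^{-1/2}$ if $H$ is firm, and $\Delta_T=T^{-1/4}$ otherwise.*

1. *There are honest sets with $\operatorname{rad}\mathcal C_T=O_P(\Delta_T)$ under $A$.*
2. *For every $\eta>0$ there is $c>0$ such that all honest sets satisfy*
$$\liminf_{T\to\infty}\Pr\nolimits_A(\operatorname{rad}\mathcal C_T\ge c\Delta_T)\ge1-\gamma-\eta.$$

Part 1 is a statistical statement. We make no claim about the cost of computing the sets.

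**Examples.** In the four-state HMM simulated by Weiss and Nadler, both aliased states are in-anchors and out-anchors, so that HMM is firm. Now take
$$
A=\tfrac12\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix}
$$
with states 2 and 3 aliased. This HMM is minimal by Theorem 1. State 3 is an anchor of both kinds. State 2 is not an anchor, and the only arc is the parabolic loop $2\to2$. The HMM is therefore identifiable but not firm.

## 6 Three aliased states

**Theorem 5.** *Consider minimal HMMs with $n_a\le3$ for all $a$.*

1. *Deciding identifiability from a rational transition matrix and its labels is coNP-hard.*
2. *For every $L\ge1$ there is an identifiable such HMM with $3L+3$ states for which part 2 of Theorem 4 holds with $\Delta_T=T^{-1/2^L}$.*

The first construction uses triangles nested between polygons, a device from the study of nonnegative factorization (Mond et al., 2003; Vavasis, 2009). The second uses repeated squaring, as in examples of poor error bounds for convex inequalities (Sturm, 2000).

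## A Proofs for Section 3 (Decomposing $A$)

We use two standard consequences of Perron–Frobenius theory. A stochastic matrix is ergodic if it has a positive stationary vector and its only eigenvalue of modulus one is a simple eigenvalue 1. If $A$ is irreducible and stochastic, $0\le D\le A$ and $D\ne A$, then the spectral radius satisfies $\rho(D)<1$.

**Proof of Lemma 1.** Let $\mathcal O_a$ have rows $\beta(av)^\top$ and let $\mathcal R_a$ have columns $\alpha(ua)$. Then $[P(uav)]=\mathcal O_a\mathcal R_a$. Every equivalent HMM factors the same matrix through its states of label $a$, which gives the first claim.

Suppose $H$ has full rank. An equivalent $n$-state HMM then has exactly $n_a$ states with label $a$, and both factorizations have full rank. Hence $\mathcal O'_a=\mathcal O_aS^a$ and $\mathcal R'_a=(S^a)^{-1}\mathcal R_a$ for a unique invertible $S^a$. Empty words give $\mathbf 1^\top S=\mathbf 1^\top$ and $\pi'=S^{-1}\pi$. The identity $\mathcal O_bA^{ba}\mathcal R_a=\mathcal O'_bA'^{ba}\mathcal R'_a$ gives $A'=S^{-1}AS$.

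Conversely, a matrix $A'$ of the stated form is stochastic and has the spectrum of $A$. Its unique stationary distribution is therefore $S^{-1}\pi$. Substitution shows that the word probabilities agree and that $\mathcal O'_a=\mathcal O_aS^a$, so $A'$ determines $S$. The forward vectors span and satisfy $0\le\alpha'(ua)\le\pi'^a$. Thus $\pi'>0$, and $A'$ is ergodic. ∎

**Time reversal.** The reversed HMM has transition matrix $A^*=\operatorname{diag}(\pi)A^\top\operatorname{diag}(\pi)^{-1}$. Reversal is a smooth involution on ergodic matrices, and it preserves equivalence and ranks. It exchanges forward and backward vectors, up to the factor $\operatorname{diag}(\pi)$.

An arc $i\to j$ of gain $w$ becomes an arc $j'\to i'$ of gain $w^{-1}(\pi_i/\pi_{i'})/(\pi_j/\pi_{j'})$, so cycle gains are inverted. An out-anchor $i$ becomes an in-anchor $i'$, and conversely. Hence $i$ reaches a strict sink of $A$ iff $i'$ is reachable from a strict source of $A^*$.

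## B Proofs for Section 4 (Minimality and Identifiability)

### B.1 Proof of Theorem 1

Let $E_a$ be the span of the forward vectors at $a$, and suppose some $E_a$ is a proper subspace. The cones $K_a=E_a\cap\mathbb R_+^{n_a}$ span $E_a$ and satisfy $A^{ba}K_a\subseteq K_b$. Each is either the whole orthant or a closed pointed cone of dimension at most two. So it has $\dim E_a$ generators.

Normalize the generators to sum to one, and take them as the columns of a rectangular block-diagonal matrix $S$. Then $AS=SA'$ and $\pi=S\pi'$, with $A'$ stochastic and $\pi'$ stationary. This is an equivalent HMM with fewer states. The matrix $A'$ represents a restriction of $A$, and $\pi'>0$ because the new forward vectors span. Hence $A'$ is ergodic.

If instead the backward vectors fail to span, apply the same reduction to the reversed HMM. Repeating these steps ends in a full-rank HMM. Lemma 1 now gives the criterion for minimality.

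For the second part, condition 1 implies that the forward vectors at $b$ span, and invertible blocks carry this property to $a$. Conversely, suppose $\alpha(u\,c\,a)$ is not a multiple of $\pi^a$. If $A^{ac}\pi^c$ is not a multiple of $\pi^a$, we are done. Otherwise $A^{ac}$ is an invertible $2\times2$ block, because a nonnegative block of rank at most one has its range spanned by $A^{ac}\pi^c$. Moreover $\alpha(uc)$ is not a multiple of $\pi^c$, so we may induct on the length of the word. Thus condition 1 holds iff the forward vectors at $a$ span. Condition 2 is its time reversal. ∎

### B.2 Proof of Lemma 2

Give each non-aliased state a dummy twin. Entries of $A$ with a dummy index are zero, as are the coordinates of $x$ at non-aliased and dummy states. Inverting the blocks of $S(x)$ gives, for all states $l,i$,
$$
\big(S^{-1}AS\big)_{li}=\frac{(1+x_l)\,G_{li}(x)}{(1-x_lx_{l'})(1+x_i)},\qquad
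G_{li}(x)=A_{li}+A_{li'}x_i-x_{l'}\big(A_{l'i}+A_{l'i'}x_i\big). \tag{5}
$$
The factors multiplying $G_{li}$ are positive on the box.

Suppose $A_{li}=0$. Put $j=l'$ and $(p,q,r)=(A_{ji},A_{j'i'},A_{ji'})$. There are four cases.

| Case | $G_{j'i}(x)$ | Meaning |
|---|---|---|
| $p,q>0$ | $qx_i-x_j(p+rx_i)$ | $i\to j$ is an arc |
| $p>0=q$ | $-x_j(p+rx_i)$ | $j$ is an in-anchor |
| $q>0=p$ | $x_i(q-rx_j)$ | $i$ is an out-anchor |
| $p=q=0$ | $-rx_ix_j$ | if $r>0$, $j$ is an in-anchor and $i$ an out-anchor |

Every in-anchor arises from the second row, and every out-anchor from the third. For small $x$ the positive entries of $A$ stay positive, and the table shows that (2) and (3) make all other entries nonnegative. This proves the converse assertion.

Now let $x\in\Gamma$ be arbitrary. If $j$ is an in-anchor through $A^{ba}$, then $A^{ba}\pi^a$ is a positive multiple of $e_j$. Since $(S^b)^{-1}A^{ba}\pi^a\ge0$, we get $x_j\le0$. If $i$ is an out-anchor through $A^{ba}$, then $\mathbf 1^\top A^{ba}$ is a positive multiple of $e_{i'}^\top$. Since $\mathbf 1^\top A^{ba}S^a\ge0$, we get $x_i\ge0$.

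For an arc, $\mathbf 1^\top A^{ba}S^a\ge0$ gives $p+(r+q)x_i\ge0$. Hence $p+rx_i>0$, whatever the sign of $x_i$. The first row of the table now gives (3). ∎

### B.3 Proof of Theorem 2

**Condition 3 implies condition 1.** Let $x\in\Gamma$. By (3), a path from $i$ to $j$ of gain $w$ gives $x_j\le wx_i$. So $x_i\le0$ on a contracting cycle, and $x_i\ge0$ on an expanding cycle. Going around a parabolic cycle from the tail $i$ of a curved arc gives $x_i\le x_i-cx_i^2$. Hence $x_i=0$, and then $x$ vanishes on the entire cycle.

Together with (2), this shows that $x\le0$ at every state reachable from a source, and $x\ge0$ at every state that reaches a sink. Thus $\Gamma=\{0\}$.

**Condition 1 implies condition 2.** This is immediate.

**Condition 2 implies condition 3.** Suppose the set $W$ of aliased states not reachable from a source is nonempty. No arc enters $W$ from outside, and $W$ has no in-anchor. Every cycle in $W$ has gain at least 1, with strict inequality if it has a curved arc.

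Multiply the gains of the curved arcs by $1-\eta$. For small $\eta>0$ all cycles in $W$ still have gain at least 1. For $j\in W$ let $y_j>0$ be the least modified gain of a path ending at $j$, the empty path included. Put $y=0$ outside $W$. On arcs within $W$ we have $y_j\le wy_i$, and $y_j\le(1-\eta)wy_i$ if the arc is curved. Therefore $x=\delta y$ satisfies (2) and (3) for all small $\delta>0$. We have shown:

$(\ast)$ *If some aliased state is not reachable from a source, then $\Gamma$ contains nonzero points $x\ge0$ arbitrarily near $0$.*

Suppose instead that the set $W$ of aliased states reaching no sink is nonempty. No arc leaves $W$, and $W$ has no out-anchor. Multiply the curved gains by $1+\eta$, with $\eta$ so small that all cycles in $W$ still have gain at most 1. For $j\in W$ let $y_j$ be the largest modified gain of a path in $W$ ending at $j$, and put $y=0$ elsewhere. Then $x=-\delta y$ satisfies (2) and (3) for small $\delta>0$. In either case $0$ is not isolated.

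**The algorithm.** The conditions of Theorem 1, the anchors and the arcs take $O(n^2)$ operations to compute. Give an arc the length $(w,-1)$ if it is curved, and $(w,0)$ otherwise. These lengths lie in the lexicographically ordered group $(\mathbb R_{>0},\times)\times(\mathbb Z,+)$. A cycle has length below the identity iff it is contracting or parabolic.

The Bellman–Ford algorithm finds such a cycle in each strongly connected component that has one, in $O(n^3)$ operations in total. A graph search from these cycles and from the in-anchors finds all states reachable from a source, together with certificates. Sinks are treated in the same way, with $1/w$ in place of $w$ and the search run backward. ∎

### B.4 Proof of Lemma 3

By Theorem 1 we may assume full rank. At a pair $a$, let $K_a$ be the closed convex cone generated by the forward vectors. It is two-dimensional and pointed, so it has two generators. At a non-aliased label put $K_a=\mathbb R_+$. Since $A^{ba}K_a\subseteq K_b$, the normalized generators define a matrix $S$ as in Lemma 1, and $S^{-1}AS$ is canonical.

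If $A$ and $S^{-1}AS$ are both canonical, each $S^a$ maps the orthant onto itself. Its columns sum to one, so it is a permutation. This proves uniqueness.

Finally, let $A$ be canonical and $x\in\Gamma$. The matrix $S(x)^{-1}$ sends every forward vector to a nonnegative vector. Hence $S(x)^{-1}\ge0$, which means $x\le0$. The last claim follows from $(\ast)$. ∎

## C Proofs for Section 5 (Learning)

### C.1 A stability bound

**Lemma 7.** *There is $c_0>0$ such that for each $R>0$ there is $C$ with the following property. Suppose $-c_0\le x\le R$ and $G(x)\ge-\epsilon$, where $0\le\epsilon\le1$. Then $x_j\le C\sqrt\epsilon$ if $j$ is reachable from a source, and $x_j\le C\epsilon$ if $j$ is reachable from a strict source. If also $x\le c_0$, then $x_j\ge-C\sqrt\epsilon$ if $j$ reaches a sink, and $x_j\ge-C\epsilon$ if $j$ reaches a strict sink.*

*Proof.* Choose $c_0$ so that, in the table of Section B.2, $p+rx_i\ge p/2$ whenever $p>0$ and $x_i\ge-c_0$, and $q-rx_j\ge q/2$ whenever $q>0$ and $x_j\le c_0$. Then in-anchors satisfy $x_j\le C\epsilon$. When $x\le c_0$, out-anchors satisfy $x_i\ge-C\epsilon$. Each arc gives
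$$
x_j\le wx_i-c\,r\,x_i^2+C\epsilon .
$$
Composing around a cycle yields $x_i\le C\epsilon$ if the cycle is contracting, and $x_i\ge-C\epsilon$ if it is expanding. On a parabolic cycle it yields $x_i^2\le C\epsilon$ at the tail of a curved arc. Propagate the upper bounds forward and the lower bounds backward along paths. ∎

### C.2 Proof of Lemma 4

Let $R^a$ have rows $\mathbb E[\mathbf 1_{\{X_0=i\}}(1,U_0)]$, for $\lambda(i)=a$. Conditional independence gives
$$
\Sigma^a=O^aR^a,\qquad \Sigma^{ba}=O^bA^{ba}R^a. \tag{6}
$$
These identities persist when the second coordinates are discarded at non-aliased labels. Before discarding,
$$
\det\Sigma^a=\sum_{|u|=|v|=m}\xi_u\xi_v\big(P(a)P(uav)-P(ua)P(av)\big),
$$
where the $\xi_u\xi_v$ are distinct monomials in the seed. This polynomial vanishes identically iff $[P(uav)]_{|u|=|v|=m}$ has rank one.

That submatrix has rank $k_a$. Indeed, let $E_a^t$ be the span of the vectors $\alpha(ua)$ with $|u|=t$. Stationarity gives $E_a^t\subseteq E_a^{t+1}$, and we have $E_b^{t+1}=\sum_aA^{ba}E_a^t$. The sum of the dimensions starts at $m$, is at most $2m$, and stays constant once it fails to increase. So it is maximal at $t=m$. The same holds for backward vectors, by time reversal. Hence, for almost every $\xi$, $\det\Sigma^a\ne0$ exactly when $k_a=2$.

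The empirical moments average bounded functions of windows of fixed length. Their covariances decay geometrically by (A2), so
$$
\mathbb E\|\hat\Sigma-\Sigma\|^2\le C/T. \tag{7}
$$
The constant is uniform over compact sets of ergodic matrices. The detection claim follows from (7), and the remaining claims follow from (6) and (7). ∎

### C.3 Proof of Lemma 5

Work on the event that the detection is correct and $\|\hat M-M\|+\|\hat z-z\|\le T^{-2/5}$, with $T$ large. Its probability tends to one. For a pair $a=\{i,i'\}$, let $I_a$ be the interval with endpoints $\tau_i,\tau_{i'}$. The point $z^a_2/z^a_1$ is interior to $I_a$ because $\pi>0$. Hence $\bar\tau_a\in I_a$, at distance at least $c$ from both endpoints.

*All marked points at $a$ lie in $I_a$.* Suppose this holds for the node $(a,v)$ being processed. Since $A$ is stochastic,
$$
M^{ba}v=\mu_0(1,\tau_0)^\top\quad\text{with }0\le\mu_0\le1,\ \tau_0\in I_b .
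$$
Some point of $\mathbb G\cap I_b$ is within $1/N$ of $\tau_0$. It belongs to (4), since $1/N+CT^{-2/5}\le\epsilon$. The set (4) consists of consecutive grid points. Its point nearest to $\bar\tau_b$ thus lies between two points of $I_b$, which completes the induction.

Each estimated endpoint therefore lies between $\bar\tau_a$ and the corresponding true endpoint. Name the twins accordingly. Then $\check O=OS(x)$ with $0\le x\le R$ for a constant $R$, and $x_lx_{l'}\le1$ for every pair.

*The inequalities $G\ge0$ hold approximately.* Each column of $\check O$ is a processed node. Let $s_i$ be column $i$ of $S(x)$, with $\lambda(i)=a$, and let $b$ be a pair. By (4),
$$
M^{ba}O^as_i=\mu_0(1,\tau)^\top+O(\epsilon),
$$
where $\mu_0\ge0$ and $\tau$ is marked at $b$. So $A^{ba}s_i$ is within $C\epsilon$ of the cone generated by the columns of $S^b(x)$. For $\lambda(l)=b$, the functional $(e_l-x_{l'}e_{l'})^\top$ is nonnegative on that cone. Applying it gives $G_{li}(x)\ge-C\epsilon$. For non-aliased $l$ we have $G_{li}(x)\ge0$, because $x\ge0$.

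By Lemmas 3 and 7, $0\le x\le C\sqrt\epsilon=CT^{-1/6}$. Hence $\check O=O+O(T^{-1/6})$, and the lemma follows. ∎

### C.4 Proof of Lemma 6

By Lemma 4 we may compute with $(A,\pi)$ and apply $O$ at the end. In the anchor case, $A^{\lambda(i)a}\pi^a$ is a positive multiple of $e_i$.

In the cycle case, the product of the blocks (1) has the form $\left(\begin{smallmatrix}\bar p&\bar r\\0&\bar q\end{smallmatrix}\right)$ in the basis $e_i,e_{i'}$. Either $\bar q<\bar p$, or $\bar q=\bar p$ and $\bar r>0$. In both cases $\kappa=\bar q$, and
$$
\begin{pmatrix}\bar p-\bar q&\bar r\\0&0\end{pmatrix}\pi^{\lambda(i)}=\big((\bar p-\bar q)\pi_i+\bar r\pi_{i'}\big)e_i
$$
is again a positive multiple of $e_i$.

The block of an arc sends the basis vector at its tail to a positive multiple of the basis vector at its head. The final vector is thus a positive multiple of $O^{\lambda(j)}e_j=(1,\tau_j)^\top$. The square root is used only where its argument $(\bar p-\bar q)^2$ is positive, which proves smoothness. ∎

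### C.5 Proof of Theorem 3

On the exact input $A$, the graph algorithm makes finitely many comparisons. Each compares an entry with zero, two products of gains, or two integers. By Lemma 5, the corresponding real quantities computed from $\check A$ have error $O_P(T^{-1/6})$.

With probability tending to one, equal quantities therefore differ by less than $T^{-1/7}$, while unequal quantities differ by more and keep their order. On this event the run on $\check A$ follows the exact run and returns the same certificates.

Lemmas 4 and 6 now give $\hat O=O+O_P(T^{-1/2})$, and so $\hat O^{-1}\hat M\hat O=A+O_P(T^{-1/2})$. Euclidean projection of the columns onto the simplex preserves this bound.

The moments cost $O(m^2T)$ operations. The grid has $O(m\sqrt T)$ nodes, and processing one costs $O(m)$ because (4) is an interval. The remaining steps cost $O(m^3)$, since $n\le2m$. ∎

### C.6 Proof of Theorem 4, part 1

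Fix $\xi$ such that the matrices $\Sigma^a(A)$, truncated to size $n_a\times n_a$, are invertible. Write $\Sigma(A')$, $O(A')$ and $M(A')$ for the quantities of Section 5 under $A'$, with the same truncation. By (7) and Markov's inequality, the sets
$$
\mathcal C_T=\{A'\in\mathcal K:\ \|\Sigma(A')-\hat\Sigma\|\le C_1T^{-1/2}\}
$$
are honest for large $C_1$. Put $\epsilon=\|\Sigma(A')-\Sigma(A)\|$. It suffices to show, for all $A'\in\mathcal K$, that $d(A',A)\le C\sqrt\epsilon$, and that $d(A',A)\le C\epsilon$ if $H$ is firm.

If $\epsilon=0$, then (6) shows that $O(A')$ is invertible and $A'=S^{-1}AS$, with $S=O(A)^{-1}O(A')$ and $\mathbf 1^\top S=\mathbf 1^\top$. Identifiability gives $d(A',A)=0$. By compactness, it is therefore enough to treat $A'$ close to $A$, after swapping twins.

For such $A'$, we have $O(A)^{-1}O(A')=S(x)$ with $x$ small, and $M(A')=M(A)+O(\epsilon)$. Hence
$$
A'=S(x)^{-1}AS(x)+O(\epsilon).
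$$
By (5), $G(x)\ge-C\epsilon$. Theorem 2 and Lemma 7 give $\|x\|\le C\sqrt\epsilon$, and $\|x\|\le C\epsilon$ in the firm case. The bounds on $d$ follow. ∎

### C.7 Proof of Theorem 4, part 2

It suffices to find $A_T\to A$ with $d(A_T,A)\ge c\Delta_T$, whose law for $T$ outputs is within total variation $\eta+o(1)$ of the law under $A$. Honesty at $A_T$ then gives the claim. A nontrivial swap of twins changes $O(A)$ and hence changes $A$. So $d(A',A)=\|A'-A\|$ near $A$.

**The rate $T^{-1/2}$.** An ergodic matrix with $n\ge2$ has a column with two positive entries. Move mass $c/\sqrt T$ from one to the other. The Kullback–Leibler divergence between the laws of the hidden paths is at most $Cc^2+o(1)$. Pinsker's inequality completes this case.

**The rate $T^{-1/4}$.** Suppose $H$ is not firm. By time reversal we may assume that the set $W$ of aliased states not reachable from a strict source is nonempty. No arc enters $W$ from outside, and $W$ has no in-anchor or contracting cycle. As in Section B.3, there is a vector $y$, positive on $W$ and zero elsewhere, with
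$$
p\,y_j\le q\,y_i\quad\text{on every arc } i\to j. \tag{8}
$$
By Theorem 2, $W$ contains a parabolic cycle. So the set $\mathcal E$ of curved arcs within $W$ is nonempty. A block containing a curved arc has exactly one zero entry, and therefore contains no other arc. Define $A(s)$ by replacing the block (1) of each arc in $\mathcal E$ by
$$
\begin{pmatrix}p-s&r\\ s&q\end{pmatrix}.
$$

Take $x=\delta y$ and $s=C_2\delta^2$, and put $A_\delta=S(x)^{-1}A(s)S(x)$. For an arc in $\mathcal E$, the numerator $G_{j'i}$ in (5) becomes
$$
s+qx_i-x_j(p-s+rx_i)\ \ge\ s-rx_ix_j,
$$
which is nonnegative if $C_2$ is large. All other zeros of $A$ lie in unchanged blocks. For small $\delta$ they give nonnegative entries, by (8), the table in Section B.2, and the absence of in-anchors in $W$.

Thus $A_\delta$ is stochastic and equivalent to $A(s)$. The map $A'\mapsto O(A')$ is polynomial, and
$$
O(A_\delta)=O(A(s))S(x)=O(A)S(x)+O(\delta^2).
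$$
Therefore $\|A_\delta-A\|\ge c\delta$. Taking $\delta$ to be a small multiple of $T^{-1/4}$, the following lemma completes the proof.

**Lemma 8.** *For small $s\ge0$, the laws of $T$ outputs under $A(s)$ and $A$ are within total variation $Cs\sqrt T$.*

The perturbation creates transitions that $A$ forbids, so a comparison of hidden paths would not give this bound. We instead bound the Fisher information of the labels between regenerations, using the splitting idea of Nummelin (1978).

*Proof.* **Step 1: regeneration.** Fix an arc $i_0\to j_0$ in $\mathcal E$. Whenever the chain moves from $i_0'$ into $\{j_0,j_0'\}$, insert a cut with probability $\eta_0$, independently. The constant $\eta_0\in(0,1)$ is chosen below.

After a cut, the state has the law $\nu$ proportional to $(A_{j_0i_0'},A_{j_0'i_0'})$. This law is positive on the pair and does not depend on $s$. The cuts divide the label sequence into an initial piece and independent identically distributed pieces.

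Let $B(s)$ be $A(s)$ with those two entries multiplied by $1-\eta_0$. A piece $\omega=a_0\dots a_\ell$, with $a_0=\lambda(j_0)$, has probability
$$
Q_s(\omega)=h^\top B(s)^{a_\ell a_{\ell-1}}\cdots B(s)^{a_1a_0}\nu,
$$
where $h\ge0$ is the vector of cut probabilities and does not depend on $s$.

For a prefix $a_0\dots a_t$, write $\alpha=B(s)^{a_ta_{t-1}}\cdots B(s)^{a_1a_0}\nu$, extended by zeros to $\mathbb R^n$. Then $|\alpha|=\mathbf 1^\top\alpha$ is the probability that a piece begins with this prefix. Let $m_t=\mathbf 1^\top B(s)^t\nu$ be the sum of $|\alpha|$ over all such prefixes. Since $\rho(B(0))<1$, $m_t$ decays geometrically, uniformly for small $s$.

**Step 2: a moment bound.** For $i\in W$ put
$$
\psi_i(\alpha)=y_i^2\,\alpha_i^3/\alpha_{i'}^2,
$$
with value zero if $\alpha_i=0$. Let $j\in W$, and let $\alpha^+$ result from appending the label $\lambda(j)$ to a prefix ending in $a$.

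Suppose first that there is an arc $i\to j$ with $\lambda(i)=a$. Then $i\in W$, and
$$
\alpha^+_j\le p\alpha_i+r\alpha_{i'},\qquad \alpha^+_{j'}\ge(1-\eta_0)q\alpha_{i'} .
$$
Use (8) and the inequality $(u+v)^3\le(1+\eta_0)u^3+Cv^3$ for $u,v\ge0$. This gives
$$
\psi_j(\alpha^+)\le\theta A_{ji}\,\psi_i(\alpha)+C|\alpha|,\qquad \theta=\frac{1+\eta_0}{(1-\eta_0)^2}.
$$

Suppose next that there is no such arc. Since $j$ is not an in-anchor, $A_{jl}>0$ implies $A_{j'l}>0$ for $\lambda(l)=a$. If the block is one of the modified blocks, its unique zero is outside row $j'$, so that row stays bounded below. In either case $\alpha^+_j\le C\alpha^+_{j'}$, and hence $\psi_j(\alpha^+)\le C|\alpha|$.

Let $D_{ji}=A_{ji}$ for arcs $i\to j$ within $W$, and $D_{ji}=0$ otherwise. Then $0\le D\le A$. Also $D\ne A$, because $A_{j_0i_0'}>0$ while $i_0'\to j_0$ is not an arc. So $\rho(D)<1$, and we choose $\eta_0$ such that $\theta\rho(D)<1$.

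Let $\Psi^t_j$ be the sum of $\psi_j$ over all prefixes $a_0\dots a_t$, with $\Psi_j^t=0$ for $j\notin W$. Then
$$
\Psi^{t+1}\le\theta D\,\Psi^t+Cm_t\mathbf 1 .
$$
The vector $\Psi^0$ is finite because $\nu$ is positive on its pair. Hence $\Psi^t$ decays geometrically, uniformly for small $s$.

**Step 3: Fisher information.** For $s>0$, the product rule writes $\partial_s\log Q_s(\omega)$ as a sum over the steps $t<\ell$ of the piece. Step $t$ contributes only if its block contains an arc $i\to j$ of $\mathcal E$. Let $\alpha$ be the vector of the prefix $a_0\dots a_t$, and let $\beta\ge0$ be the backward vector of the rest of the piece. The contribution has absolute value at most
$$
\frac{(\beta_j+\beta_{j'})\alpha_i}{(p-s)\beta_j\alpha_i+(1-\eta_0)q\,\beta_{j'}\alpha_{i'}}\le C\Big(1+\frac{\alpha_i}{\alpha_{i'}}\Big).
$$
For $\lambda(i)=a_t$ we have
$$
|\alpha|\,(\alpha_i/\alpha_{i'})^2\le2\alpha_i^3/\alpha_{i'}^2+2\alpha_{i'} .
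$$
So the second moment of the contribution of step $t$ is at most $C(m_t+\mathbf 1^\top\Psi^t)$. By Minkowski's inequality, the Fisher information $\mathcal I(s)$ of $Q_s$ is bounded for small $s>0$. Consequently
$$
\big\|\sqrt{Q_s}-\sqrt{Q_0}\big\|_2\le\tfrac12\int_0^s\sqrt{\mathcal I(u)}\,du\le Cs .
$$

**Step 4: conclusion.** Squared Hellinger distance is subadditive over products. Thus the laws of $T$ pieces are within total variation $Cs\sqrt T$.

The laws of the initial piece are within $Cs$. To see this, couple the two chains. Their stationary laws and transition columns differ by $O(s)$, and the time to the first cut has finite mean.

The initial piece and the next $T$ pieces determine the first $T$ labels. The outputs are obtained from the labels through the same channel under both models, which cannot increase total variation. ∎

## D Proofs for Section 6 (Three aliased states)

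### D.1 Proof of Theorem 5, part 1

**Four triangles.** Let $\mathcal V$ consist of the twelve cyclic shifts of
$$
v_0=(1,0,0),\quad v_1=\tfrac13(2,2,-1),\quad v_2=\tfrac17(6,3,-2),\quad v_3=\tfrac17(3,6,-2).
$$
These vectors have sum one and Euclidean norm one. The shifts of $v_c$ form an orthonormal basis, so they generate a self-dual cone $K_c$. In the plane $\mathbf 1^\top v=1$ they are the vertices of an equilateral triangle $T_c$. All four triangles have the same circumcircle and the same incircle.

Put $P_{\rm in}=\bigcap_cT_c$ and $P_{\rm out}=\operatorname{conv}\mathcal V$. *The only triangles between $P_{\rm in}$ and $P_{\rm out}$ are $T_0,\dots,T_3$.* Indeed, such a triangle contains the incircle, so its area is at least that of $T_0$. It lies within the circumcircle, so it must be an inscribed equilateral triangle. Its vertices lie in $P_{\rm out}$, hence in $\mathcal V$.

Let $\mathcal P$ be the vertex set of $P_{\rm in}$. Its elements are rational and nonnegative, and they span $\mathbb R^3$. By self-duality, a point $v$ of the plane lies in $P_{\rm out}$ iff $u^\top v\ge0$ for all $u\in\mathcal P$.

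**Forbidding a combination.** Let $\sigma<1$ be the largest value of $|v^\top\tilde v|$ over distinct $v,\tilde v\in\mathcal V$. Define
$$
F_{cd}=\sigma\mathbf 1\mathbf 1^\top-v_dv_c^\top .
$$
For $v,\tilde v\in\mathcal V$, we have $\tilde v^\top F_{cd}v<0$ exactly when $v=v_c$ and $\tilde v=v_d$. Therefore $F_{cd}K_{c_1}\subseteq K_{d_1}$ iff $(c_1,d_1)\ne(c,d)$. In particular, $F_{cd}\ge0$ when $(c,d)\ne(0,0)$.

**The reduction.** Take a connected graph with at least one edge. Create an aliased triple for each vertex. For each edge $ab$, and each of the nine combinations $(c,d)$ of the form $(c,c)$, $(c,0)$ or $(0,c)$ with $c\in\{1,2,3\}$, create one more triple. It receives the block $\eta I$ from triple $a$ and sends the block $\eta F_{cd}$ to triple $b$. Let $J$ be the number of triples.

Add non-aliased states $h_u$ for $u\in\mathcal P$, and one more state $h_*$. The remaining transitions are as follows.

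- Each triple moves to $h_u$ with row $\eta u^\top$, and sends its remaining mass to $h_*$.
- State $h_u$ enters each triple with column $u/J$.
- State $h_*$ moves to a uniformly chosen state.

Take $\eta=1/(CJ)$ for a large absolute integer $C$. Then each row leading from a triple to $h_*$ equals $\mathbf 1^\top-O(\eta J)$ and has positive inner product with every element of $\mathcal V$. The HMM is ergodic. It has full rank because $\mathcal P$ spans.

By Lemma 1, an equivalent $n$-state HMM assigns a triangle to each triple, namely the convex hull of the columns of $S^a$. The transitions to and from the $h_u$ say exactly that this triangle lies between $P_{\rm in}$ and $P_{\rm out}$. So it is some $T_c$, and the conditions involving $h_*$ then hold automatically. An identity block forces equal indices, and a block $F_{cd}$ excludes the combination $(c,d)$.

The admissible assignments are therefore those in which the ends of each edge are either both 0, or nonzero and different. By connectedness, these are the all-zero assignment, which is $H$ itself, and the proper 3-colourings. So $H$ is identifiable iff the graph is not 3-colourable. Since 3-colourability of connected graphs is NP-complete, the claim follows. ∎

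### D.2 Proof of Theorem 5, part 2

Take non-aliased states $h_1,h_2,h_3$ and triples numbered $1,\dots,L$. Let
$$
B=\begin{pmatrix}1&1&0\\0&1&1\\1&1&1\end{pmatrix},\qquad D=\begin{pmatrix}1&0&0\\1&0&0\\0&1&0\end{pmatrix}.
$$
For $0\le\epsilon\le1$, define a transition matrix $A[\epsilon]$ as follows.

- Each triple has the block $B/10$ to itself. Triple $a<L$ has the block $D/10$ to triple $a+1$.
- State $c$ of each triple sends its remaining mass, which is at least $0.6$, to $h_c$.
- Each $h_c$ chooses a triple uniformly. State $h_2$ enters it with law $e_2$, and $h_3$ with law $e_3$. State $h_1$ enters with law proportional to $(1,1,\epsilon)$ for triple 1, and to $(1,1,1)$ for the others.

This HMM is ergodic. It has full rank, since the entrance columns and the exit rows of each triple span $\mathbb R^3$.

Let $S$ be as in Lemma 1. The exit rows force $S\ge0$. The entrances from $h_2$ and $h_3$ then force $e_2$ and $e_3$ to be columns of each triple's block $S^a$. The remaining column is proportional to $(1,x_a,y_a)$ with $x_a,y_a\ge0$. The corresponding cone is
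$$
\{v:\ v_1\ge0,\ v_2\ge x_av_1,\ v_3\ge y_av_1\}.
$$
We have $B(1,x,y)^\top=(1+x,\,x+y,\,1+x+y)^\top$ and $D(1,x,y)^\top=(1,1,x)^\top$. Invariance of the cones and the entrance from $h_1$ therefore require
$$
y_1\le\epsilon,\qquad x_a^2\le y_a,\qquad y_{a+1}\le x_a. \tag{9}
$$
When all $x_a,y_a\in[0,1]$, the remaining conditions hold by direct substitution, so (9) is also sufficient.

For $\epsilon=0$, (9) forces all $x_a=y_a=0$. Thus $A=A[0]$ is identifiable.

For $\epsilon=\eta/T$, put $\delta=\epsilon^{1/2^L}$. Then $x_a=\delta^{2^{L-a}}$ and $y_a=x_a^2$ satisfy (9). Let $A_T$ be the resulting matrix, which is equivalent to $A[\epsilon]$. Then $A_T\to A$.

Under $A_T$, two states of triple $L$ move to $h_2$ with probability at least $0.6\,\delta/(1+\delta+\delta^2)\ge\delta/5$. Under $A$, only one state of that triple can move to $h_2$. Hence $d(A_T,A)\ge\delta/5$.

Finally, the hidden chains under $A[\epsilon]$ and $A$ can be coupled to agree for $T$ steps with probability at least $1-\eta-o(1)$. The output laws under $A_T$ and $A$ are thus within total variation $\eta+o(1)$. Honesty at $A_T$ gives the claimed bound, with $c=\eta^{1/2^L}/5$. ∎
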